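# Diffusion in large networks: a sharp extinction threshold at three quarters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a diffusion started by finitely many agents dies out whatever the undirected, bounded-degree network. Under a deterministic threshold rule, spreading is impossible once the threshold exceeds 1/2 (Morris, 2000). We study noisy threshold rules. At each date an agent is inactive with probability at least $\delta$. Below the threshold, it is active with probability at most a small constant times $\delta$ times the share of its active neighbors. We prove that if the threshold exceeds 3/4, every finite seed dies out almost surely on every network. For the strict aggregation functions of Grabisch, Rusinowska and Venel, where a unanimous neighborhood is always followed, the same holds on networks in which each agent can be given at least $2/\delta$ private neighbors. In both settings the constant 3/4 is optimal. For every smaller threshold, if errors above the threshold are rare enough, any positive amount of imitation lets a single agent start an everlasting diffusion with positive probability on a suitable network. That network must depend on the rule: in both settings, the value 1/2 is restored if the degree bound is fixed first and imitation is then made rare enough.

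**JEL Classification:** C72, C73, D85

**Keywords:** diffusion, countable network, aggregation function, contagion threshold, extinction, best response

## 1 Introduction

Most statements about diffusion in networks depend on the network. A well-known exception is due to Morris (2000). Suppose that an agent is active when a share at least $q$ of its neighbors were active at the previous date. If $q>1/2$, a finite group can activate only finitely many agents, on any undirected network. In terms of coordination games, a risk-dominated action is never contagious.

Grabisch, Rusinowska and Venel (2020), henceforth GRV, replace the threshold by an aggregation function, which gives the probability of being active. For strict aggregation functions, they show that configurations with finitely many active agents form transient sets (their Theorems 1 and 3). They read this as saying that such configurations eventually disappear and that the network plays no role. Their theorems, however, give only a positive probability of disappearance. The present paper examines how far they can be strengthened: *For which thresholds does a noisy diffusion die out with probability one, irrespective of the network?*

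Morris's bound suggests the answer 1/2. We find 3/4. Our leading example is best response in a random neighborhood, the interpretation proposed by GRV. An agent meets nobody with probability $\delta$, one random neighbor with probability $\varepsilon$, and all its neighbors otherwise. Let $\delta\le 1/52$ and $0<\varepsilon\le\delta/56$. Our findings for this rule are as follows.

1. If $q>3/4$, the diffusion dies out almost surely on every network.
2. If $q\le 3/4-13\delta$, there is a network on which it survives with positive probability from a single agent. This holds however small $\varepsilon$ is.
3. If $q>1/2$, it dies out on every network of maximal degree $\gamma$ as soon as $\varepsilon\le(\delta/64\gamma^2)^\gamma$.

The rule becomes a strict aggregation function if unanimous neighborhoods are always followed. The three statements then remain true within the class of networks where every agent has at least $2/\delta$ private neighbors. This is a quantitative form of the storing condition of GRV. The general theorems assume only inequalities on the rule, and require neither anonymity nor monotonicity.

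Several earlier results on noisy coordination hold for arbitrary networks. Pęski (2010) shows that the risk-dominant convention is stochastically stable in finite networks as mistakes vanish. Kreindler and Young (2014) bound adoption times uniformly over networks when the payoff gain and the noise are large enough. Pęski (2021) extends Morris's argument to permanent payoff shocks, in networks where each neighbor has a small weight. We consider fixed noise, drawn anew at each date, on infinite networks. Oyama, Sandholm and Tercieux (2015) study best responses to random samples in a continuum population. Berger (2001) builds finite graphs that a bounded set takes over under the majority rule. For random rules, extinction on all networks is classical when the probability of being active never exceeds the share of active neighbors, since the total degree of the active agents is then a supermartingale. The rules considered here can exceed that share. To our knowledge, no sharp network-free threshold was known for them.

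Some ingredients of the proofs are borrowed. We use Morris's count of the links leaving a set. We also use the folklore argument that bounds the measure of an intersecting family by drawing disjoint random sets (for the bound, see Friedgut, 2008). Expanders as a protection against noise go back to reliable computation (von Neumann, 1956; Pippenger, 1985). Lemma 3 follows the approach of Liggett and Steif (2006). Theorem 3 uses a reversible kernel of the kind studied by Kozlov and Vasilyev (1980), built on the energy of Goles and Olivos (1980). The new elements are a coupling whose degree of disjointness varies across the network, and an amplifier that works up to the threshold 3/4.

Section 2 presents the framework. Section 3 proves extinction above 3/4, and Section 4 shows that this value cannot be lowered. Section 5 treats a prescribed degree bound, and Section 6 concludes. The longer proofs are in Appendices A, B and C.

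## 2 The framework

### 2.1 Countable networks

A *network* $(\mathcal X,\sim)$ is a countably infinite, connected, simple undirected graph with bounded degrees. The bound may depend on the network. Agent $x$ has an ordered set of neighbors $\Gamma(x)$ and degree $d(x)=|\Gamma(x)|$. For $X\subseteq\mathcal X$, we put
$$s(x,X)=|\Gamma(x)\cap X|/d(x).$$

**Definition 1.** A network has *storage capacity* $K$ if there are pairwise disjoint sets $\Theta(x)\subseteq\Gamma(x)$, $x\in\mathcal X$, each with $K$ elements. They are the *private neighbors* of $x$.

Capacity 1 amounts to an injective storing function in the sense of GRV. A hierarchy in which everyone has at least $K$ subordinates has capacity $K$. Grids do not have capacity 2.

### 2.2 The diffusion process

A *rule* is a map $A$ from finite 0-1 vectors to $[0,1]$ with $A(0,\ldots,0)=0$. Let $X_t$ be the set of active agents at date $t$. Given the past, the agents update independently, and $x\in X_{t+1}$ with probability $A(z)$, where $z$ lists the statuses of the neighbors of $x$ at date $t$. We write $\bar z$ for the share of ones in $z$.

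A rule is an *aggregation function* if it is nondecreasing and $A(1,\ldots,1)=1$. It is *strict* if, moreover, $0<A(z)<1$ for nonconstant $z$.

The diffusion *survives* if $X_t\neq\varnothing$ for all $t$. We say that $A$ *dies out* on a network if survival has probability 0 from every finite $X_0$.

### 2.3 Noisy threshold rules

Let $0<\delta\le1/2$. Our extinction results hold under either of the following assumptions.

> **Abandonment Assumption.** $A(z)\le1-\delta$ for all $z$. The network is arbitrary.

> **Storage Assumption.** $A(z)\le 1-\delta$ whenever $\bar z<1$, and the network has storage capacity $K\ge2/\delta$.

The first drops the axiom $A(1,\ldots,1)=1$. The second allows it, and so covers strict aggregation functions.

**Example 1 (best response in a random neighborhood).** Let $0<q\le1$. An agent meets nobody with probability $\delta$, one uniformly chosen neighbor with probability $\varepsilon>0$, and all its neighbors otherwise. It becomes active if it meets somebody and a share at least $q$ of those it meets are active. The rule is $F(\bar z)$, where
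$$F(s)=(1-\delta-\varepsilon)\mathbf 1_{\{s\ge q\}}+\varepsilon s .$$
Let $F^+(s)=F(s)$ for $s<1$, and $F^+(1)=1$. Then $F^+(\bar z)$ is an anonymous strict aggregation function.

## 3 Thresholds above three quarters: Extinction

**Theorem 1.** Under the Abandonment Assumption or the Storage Assumption, $A$ dies out if
$$A(z)\le\frac{\delta}{56}\,\bar z\qquad\text{whenever }\bar z\le\frac34 .$$
Under the Abandonment Assumption, 56 can be replaced by 7.

The proof runs many copies of the diffusion and keeps them as disjoint as possible. If two copies each occupy more than 3/4 of a neighborhood, they overlap on more than half of it. Overlaps therefore obey a threshold above 1/2, and Morris's argument confines them. To deal with imitation as well, we permit less and less overlap as we move away from the seed. The next lemma provides the scale on which this is done.

**Lemma 1.** Let $S$ be a finite nonempty set of agents. There is a function $\ell:\mathcal X\to\mathbb N=\{0,1,\ldots\}$, called the *level*, such that $\ell=0$ on $S$, each set $Y_k=\{x:\ell(x)\le k\}$ is finite, and:

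1. at most half of the neighbors of any agent $x$ have a level below $\ell(x)$;
2. for every $x$, $\displaystyle\sum_{y\sim x,\ \ell(y)<\ell(x)}2^{\ell(x)-\ell(y)}\le5d(x)$;
3. $\displaystyle\Phi_k:=\sum_{y\in Y_k}2^{-\ell(y)}\,|\Gamma(y)\setminus Y_k|$ tends to 0 as $k\to\infty$.

(see proof in Appendix A)

**Lemma 2.** Suppose that $A\le1-\delta$, and that $A(z)\le\delta\bar z/7$ whenever $\bar z\le3/4$. Let $X_0=S$ and let $\ell$ be given by Lemma 1. Then for every agent $x$,
$$\sum_{t\ge0}\mathbb P(x\in X_t)\le(7/\delta)^{|S|}\,2^{-\ell(x)}.$$

*Proof.* We construct processes $(X^{i,u}_t)_{t\ge u}$, called *copies*, indexed by a label $i\in\mathbb N$ and a starting date $u\in\mathbb N$. A *$k$-block* is a set of labels of the form $\{j2^k,\ldots,(j+1)2^k-1\}$. The construction maintains the following property at each date $t$.

$(*)$ For every agent $x$ and every $\ell(x)$-block $B$, at most one pair $(i,u)$ with $i\in B$ and $u\le t$ satisfies $x\in X_t^{i,u}$.

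Suppose that the copies have been constructed before date $t$. Fix $x$ and an $\ell(x)$-block $B$. For $i\in B$ and $u<t$, let $p_{i,u}$ be the value of $A$ at the statuses of the neighbors of $x$ in $X^{i,u}_{t-1}$. Let $p_{i,t}=\delta/7$ if $x\in S$, and $p_{i,t}=0$ otherwise. We claim that
$$\sum_{i\in B}\sum_{u\le t}p_{i,u}\le1. \tag{1}$$

Consider the copies with $i\in B$ and $u<t$, and put $s_{i,u}=s(x,X^{i,u}_{t-1})$. We apply $(*)$ at date $t-1$ to each neighbor $y$ of $x$.

- If $\ell(y)\ge\ell(x)$, then $B$ lies in a single $\ell(y)$-block, so $y$ is active in at most one of these copies.
- If $\ell(y)<\ell(x)$, then $y$ is active in at most $2^{\ell(x)-\ell(y)}$ of them.

By Lemma 1(2), $\sum s_{i,u}\le6$. Moreover, at most one of these copies has $s_{i,u}>3/4$. Indeed, two such copies would share more than half of the neighbors of $x$. All shared neighbors have a level below $\ell(x)$, which contradicts Lemma 1(1).

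The copy with $s_{i,u}>3/4$, if any, contributes at most $1-\delta$ to (1). The others contribute at most $6\delta/7$. The terms with $u=t$ contribute at most $\delta/7$, because $B$ is a singleton when $x\in S$. This proves (1).

Now, independently for all $(x,B)$, select at most one pair, choosing $(i,u)$ with probability $p_{i,u}$. Make $x$ active at date $t$ in the selected copy only, among those with label in $B$. Then $(*)$ holds at date $t$.

Given the past, the draws of different agents are independent. Hence each copy, taken alone, is a diffusion with rule $A$. Its initial configuration equals $S$ with probability $(\delta/7)^{|S|}$. By $(*)$,
$$1\ge\sum_{i\in B}\sum_{u=0}^t\mathbb P(x\in X_t^{i,u})\ge2^{\ell(x)}(\delta/7)^{|S|}\sum_{u=0}^t\mathbb P(x\in X_{t-u}).$$
It remains to let $t\to\infty$. ∎

The next lemma reduces the Storage Assumption to the Abandonment Assumption.

**Lemma 3.** Let the Storage Assumption hold. Let $g:[0,1]\to[0,1]$ be nondecreasing, with $g(0)=0$, $g(1)=1$ and $g(\bar z)\ge\min\{1,2A(z)\}$ for all $z$. If the rule $(1-\delta/4)g(\bar z)$ dies out on the network, then so does $A$.

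(see proof in Appendix A)

*Proof of Theorem 1.* Consider first the Abandonment Assumption, with the constant 7, and let $X_0=S$. By Lemma 2, almost surely each agent is active at only finitely many dates.

The diffusion can leave $Y_k$ only if some $y\in Y_k$ with a neighbor outside $Y_k$ is active at some date. By Lemma 2, this has probability at most $(7/\delta)^{|S|}\Phi_k$, which tends to 0. So almost surely only finitely many agents are ever active, and the diffusion stops.

Under the Storage Assumption, apply Lemma 3 with $g(s)=\delta s/28$ for $s\le3/4$ and $g(s)=1$ otherwise. The rule $(1-\delta/4)g(\bar z)$ falls under the first case, with $\delta/4$ in place of $\delta$. ∎

**Remark 1.** Suppose that $A\le1-\delta$, and that $A(z)\le\delta\bar z/7$ only for $\bar z\le1/2$. The proof of Lemma 2 then works with $\ell\equiv0$, since two disjoint copies cannot both occupy more than half of a neighborhood. Hence, from a finite seed, almost surely each agent is active at only finitely many dates.

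## 4 Thresholds below three quarters: Survival

**Theorem 2.** Let $1/2\le q<3/4$ and let $K$ be a positive integer. Let $f:(0,1]\to(0,1]$ be nondecreasing, with
$$f(s)\ge1-\frac{3/4-q}{12}\qquad\text{for }s\ge q .$$
There is a network with storage capacity $K$ that has the following property. For every rule with $A(z)\ge f(\bar z)$ whenever $\bar z>0$, the diffusion started from any single agent survives with positive probability.

(see proof in Appendix B)

Below the threshold, $f$ only has to be positive. Combining Theorems 1 and 2 gives our main result.

**Corollary 1.** In Example 1, let $0<\delta\le1/52$ and $0<\varepsilon\le\delta/56$.

1. If $q>3/4$, then $F$ dies out on every network, and $F^+$ dies out on every network with storage capacity at least $2/\delta$.
2. If $q\le3/4-13\delta$, there is a network with storage capacity at least $2/\delta$ on which both $F$ and $F^+$ survive with positive probability from any single agent.

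*Proof.* The first part is Theorem 1. For the second, apply Theorem 2 with $f=F$ and the threshold $3/4-13\delta$, noting that $\delta+\varepsilon\le13\delta/12$. ∎

Some comments are in order.

- The critical threshold is within $13\delta$ of 3/4, uniformly in $\varepsilon\in(0,\delta/56]$. For $\varepsilon=0$ it is at most 1/2, by Theorem 3 below. Imitation thus has a discontinuous effect.
- The network of Theorem 2 has a bipartite subnetwork satisfying the Richness Assumption of GRV. Their transience theorem applies to $F^+$, and yet with positive probability the process never leaves the transient set.
- For $F$ and $q>1/2$, survival is not contagion of the whole population. By Remark 1, each agent eventually stays inactive, and the diffusion escapes to infinity. This resembles the weak survival of the contact process on trees (Pemantle, 1992).
- The value 3/4 enters the construction as follows. Take an agent with almost half of its links to an active group, and slightly more than a quarter to each of two other groups. Either of these two groups suffices to bring it over the threshold. One is a small set of hubs, which occasionally become active together by chance and switch the agent on. The other is a large set, which then keeps it on. Since more links go forward than backward, this device can be iterated into an amplifier.

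## 5 Networks with a prescribed degree bound

The network of Theorem 2 depends on $f$. The next result shows that this is unavoidable for $q>1/2$: its degrees must tend to infinity as imitation becomes rare.

**Theorem 3.** Consider a network with degrees at most $\gamma$. Under the Abandonment Assumption or the Storage Assumption, $A$ dies out if
$$A(z)\le\Big(\frac{\delta}{64\gamma^2}\Big)^{\gamma}\qquad\text{whenever }\bar z\le\frac12 .$$

(see proof in Appendix C)

Hence, for fixed $\delta$ and $q>1/2$, any network on which $F$ can survive from a finite seed has maximal degree at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

## 6 Concluding remarks

We asked when the transience of finite configurations can be upgraded to almost sure extinction without knowledge of the network. For noisy threshold rules with little noise, in which imitation is rarer than abandonment, the boundary is 3/4. The boundary 1/2 of the deterministic model is recovered when the degrees are bounded before imitation is made rare.

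We have not determined the exact critical threshold for fixed $\delta$, which lies in $[3/4-13\delta,\,3/4]$. Our extinction theorems do not cover rules with $A(1,\ldots,1)=1$ on networks of small storage capacity, such as grids. Finally, the degrees in our construction are very unequal, and we do not know the boundary for regular networks.

## A Proof of intermediate results

**Proof of Lemma 1.** To *close* a finite set, add one at a time any agent that has more than half of its neighbors in the current set. Each addition lowers the number of links leaving the set, so the procedure stops. No agent outside the resulting finite set has more than half of its neighbors in it.

Let $Y_0$ be obtained by closing $S$, and give its agents level 0. Put $w_0\equiv0$. For $k\ge1$ and $x\notin Y_{k-1}$, put
$$w_k(x)=\sum_{y\in\Gamma(x)\cap Y_{k-1}}2^{k-\ell(y)},\qquad Z_k=\{x\notin Y_{k-1}:w_k(x)\ge2d(x)\}.$$
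The set $Z_k$ is finite. Let $Y_k$ be obtained by closing $Y_{k-1}\cup Z_k$, and give level $k$ to the agents of $Y_k\setminus Y_{k-1}$. A neighbor $x$ of $Y_j$ has $w_k(x)\ge2^{k-j}$ for $k>j$, as long as it has no level, so it eventually receives one. By connectedness, every agent has a level.

(1) If $\ell(x)=k\ge1$, then $x$ lies outside the closed set $Y_{k-1}$.

(2) If $\ell(x)=k\ge1$, the sum in question is $w_k(x)$. Since $x\notin Y_{k-1}$, we have $w_{k-1}(x)<2d(x)$. Using (1),
$$w_k(x)\le2w_{k-1}(x)+2|\Gamma(x)\cap Y_{k-1}|\le5d(x).$$

(3) Give each link whose ends have levels $j<k$ the weight $2^{-j}$. Let $a_k$ be the total weight of the links whose lower end has level $k$, and $b_k$ that of the links whose upper end has level $k$. Thus $2^kb_k=\sum_{\ell(x)=k}w_k(x)$. We claim that $a_k\le b_k/2$ for $k\ge1$.

While $Y_{k-1}\cup Z_k$ is being closed, count the links that leave the current set from agents not in $Y_{k-1}$. The count starts at no more than $\sum_{x\in Z_k}d(x)\le\sum_{x\in Z_k}w_k(x)/2$, and it ends at $2^ka_k$. Suppose that an added agent $x$ has $n_1$ neighbors in $Y_{k-1}$, $n_2$ in the rest of the current set, and $n_3$ outside. Then $n_3<n_1+n_2$, so the count changes by $n_3-n_2<n_1\le w_k(x)/2$. Summing proves the claim.

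Consequently,
$$\sum_{k=1}^nb_k\le\sum_{k=0}^{n-1}a_k\le a_0+\frac12\sum_{k=1}^nb_k ,$$
so $\sum_k b_k\le2a_0<\infty$. Since $\Phi_k$ is the total weight of the links leaving $Y_k$, we get $\Phi_k\le\sum_{j>k}b_j\to0$. ∎

**Proof of Lemma 3.** Let $X_0=S$ be finite. Give each *point* $(x,t)$, $t\ge1$, a uniform variable $U(x,t)$ in $(0,1]$, and *mark* it with probability $\delta$, all independently. Let $z$ list the statuses of the neighbors of $x$ at date $t-1$.

- If $\bar z=1$, let $x\in X_t$ when $U(x,t)\le A(z)$.
- If $\bar z<1$, let $x\in X_t$ when $(x,t)$ is unmarked and $U(x,t)\le A(z)/(1-\delta)$.

This is the diffusion with rule $A$.

The *children* of $(x,t)$ are the points $(y,t-1)$ with $y\in\Theta(x)$. Each point has at most one parent, so the points form a forest. Call $(x,0)$ *blocked* if $x\notin S$. For $t\ge1$, call $(x,t)$ blocked if it is marked and has a blocked child. By induction, $x\notin X_t$ whenever $(x,t)$ is blocked. Therefore
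$$x\in X_t\ \Longrightarrow\ (x,t)\text{ is not blocked and }U(x,t)\le g\big(s(x,X_{t-1})\big). \tag{2}$$

*Each late point is blocked with probability at least $\delta/2$.* Call the points of $S\times\{0\}$ and their ancestors *special*. The number of special points of date $t$ is nonincreasing in $t$, and it drops whenever two of them have the same parent. So there is $t_0$ such that each point of date $t>t_0$ has at most one special child.

Suppose that $K-1$ children of a point are each blocked with probability at least $\delta/2$. These events are independent, and $K-1\ge3/(2\delta)$. So the point is blocked with probability at least
$$\delta\big(1-(1-\delta/2)^{K-1}\big)\ge\delta(1-e^{-3/4})\ge\delta/2 .$$
By induction, the bound $\delta/2$ holds for all nonspecial points. It then holds for all points of date $t>t_0$.

*Comparison with independent blocking.* Let $v$ be a point of date $t>t_0$. Condition on which points are blocked among those other than $v$ and its descendants. We show that $v$ is still blocked with probability at least $\delta/4$.

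If $v$ has no parent, the conditioning has no effect. Otherwise let $w$ be its parent, and fix in addition all marks except those of $w$, $v$ and the descendants of $v$. The only remaining information is whether $w$ is blocked. If another child of $w$ is blocked, this information is independent of whether $v$ is blocked. If not, then $v$ is blocked whenever $w$ is, and
$$\mathbb P(v\text{ blocked}\mid w\text{ not blocked})\ge\mathbb P(v\text{ blocked},\ w\text{ unmarked})\ge(1-\delta)\delta/2\ge\delta/4 .$$

Take any finite set of points of dates greater than $t_0$, and reveal them by decreasing date. No point is preceded by one of its descendants. So the blocked points among them stochastically dominate a set containing each point independently with probability $\delta/4$.

*Conclusion.* For a set $B$ of points, let $Y^B_{t_0}$ be the finite set of agents within distance $t_0$ of $S$. For $t>t_0$, let $x\in Y^B_t$ when $(x,t)\notin B$ and $U(x,t)\le g(s(x,Y^B_{t-1}))$. By (2), $X_t\subseteq Y_t^B$ when $B$ is the set of blocked points, and this set is independent of $U$.

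The event $\{Y_t^B\ne\varnothing\}$ is decreasing in $B$ and depends on finitely many points. Its probability therefore does not decrease if $B$ is replaced by an independent set of density $\delta/4$. In that case $Y^B$ is the diffusion with rule $(1-\delta/4)g(\bar z)$, so the probability tends to 0. ∎

## B Proof of Theorem 2

We first build finite graphs, called towers, that amplify a lasting signal. We then assemble them into modules, in which a clique drives an exponentially large set of agents. Finally, we arrange the modules in a tree and compare the diffusion with a branching process.

### B.1 Constants and coins

We may assume that $K\ge2$. Put $\kappa=3/4-q$ and $\beta=\kappa/3\le1/12$, so that $f(s)\ge1-\beta/4$ for $s\ge q$. Choose a rational $r\in(1/2,1)$, with denominator $\nu$, so close to 1/2 that
$$\varphi:=\frac{1+r}{1+2r}\ge\frac34-\frac\kappa4 .$$
Note that $\varphi<3/4$. Since $r/(1-r)>1$, we can choose $m$ such that
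$$G:=r+r^2+\cdots+r^m>1 .$$
Choose $h$ with $G^h\ge12$, and an even integer $k\ge16/\beta^2$. Put
$$p_1=f(1/4),\qquad p_2=f\big(p_1/(16m)\big),\qquad\eta=\min\{\beta,p_1\}/8 .$$

We realize the diffusion with independent uniform *coins* $U(x,t)$ in $(0,1]$. Agent $x$ is active at date $t+1$ when $U(x,t)\le A(z)$, where $z$ lists the statuses of its neighbors at date $t$. A coin *fails* if it exceeds $1-\beta/4$. Agent $x$ is *ready* at date $t$ if $s(x,X_t)\ge q$. A ready agent whose coin does not fail is active at the next date. A finite set is *full* if a share at most $\beta$ of it is inactive.

We have $\varphi(1-2\beta)/(1+\beta)\ge(3/4-\kappa/4)(1-\kappa)\ge q$. This gives the following criterion.

(R) If $\Gamma'\subseteq\Gamma(x)$ satisfies $d(x)\le(1+\beta)|\Gamma'|/\varphi$, and at most $2\beta|\Gamma'|$ agents of $\Gamma'$ are inactive, then $x$ is ready.

We also use Hoeffding's inequality: the mean of $n$ independent 0-1 variables deviates from its expectation by more than $a$, in a given direction, with probability at most $e^{-2a^2n}$.

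### B.2 Linking two layers

Friedman's theorem (Friedman, 2008; Bordenave, 2020) states that, for any $a>0$, a uniformly random simple $k$-regular graph on $v$ vertices has all adjacency eigenvalues but the largest bounded in absolute value by $2\sqrt{k-1}+a$, with probability tending to 1 as $v\to\infty$. So there is $v_0$ such that, for every $v\ge v_0$, some $k$-regular graph on $v$ vertices satisfies this bound with $2\sqrt k$.

**Lemma 4.** Let $D$ be a multiple of $k\nu$, let $|V|$ be a multiple of $v_0D$, and let $|V'|=r|V|$. There is a simple bipartite graph between $V$ and $V'$, with degrees $rD$ in $V$ and $D$ in $V'$, that has the following property. Whenever one side is full, all but a share $\beta/4$ of the agents of the other side have at most a share $2\beta$ of inactive neighbors in the full side.

*Proof.* Take a graph as above on $v=k|V|/D$ vertices. Split $V$ into $v$ groups of size $D/k$, and $V'$ into $v$ groups of size $rD/k$. Join the $i$th group of $V$ completely to the $j$th group of $V'$ whenever $i$ and $j$ are adjacent. The degrees are as required.

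Let $\zeta(j)$ be the share of inactive agents in the $j$th group of the full side, and let $\mu\le\beta$ be the mean of $\zeta$. An agent in the $i$th group of the other side sees the share $(P\zeta)(i)$, where $P$ is the adjacency matrix divided by $k$. The mean of $(P\zeta-\mu)^2$ is at most $(4/k)\operatorname{Var}\zeta\le4\beta/k$. So $P\zeta>2\beta$ on a share at most $4/(k\beta)\le\beta/4$ of the groups. ∎

### B.3 Towers

A *tower* is a finite graph whose agents are divided into $I$ *sources* and some *members*. Each source has exactly one neighbor in the tower, which is a member. Among the members there are $M$ *hubs*. Each hub has the same number $D$ of neighbors in the tower, called its *inputs*. The *gain* of the tower is $MD/I$. A hub is *fed* if at most $2\beta D$ of its inputs are inactive.

A tower is *placed* in a network if it is a subgraph, its hubs have degree at most $4D$, and its other members have at most $K$ additional neighbors each. There is no restriction on the sources.

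A tower has *delay* $T$ and *error* $e$ if, for every $t\ge T$, there is an event $E_t$ with these properties:

- $\mathbb P(E_t)\ge1-e$, and $E_t$ depends only on the coins of the agents of the tower at dates $t-T,\ldots,t-1$;
- in any placement, if $E_t$ occurs and all sources are ready at dates $t-T,\ldots,t-1$, then all hubs are fed at date $t$.

Call a tower *admissible* if $D$ is a multiple of $k\nu$ and $D\ge K/\beta$.

The first tower is a star with one hub and $D_0$ sources. We take it admissible, with $e^{-2\beta^2D_0}\le\eta$. It has gain 1. It has delay 1 and error $\eta$: let $E_t$ be the event that at most $2\beta D_0$ coins of sources fail at date $t-1$.

**Lemma 5.** Let $\mathcal T$ be an admissible tower with parameters $I,M,D$, delay $T'$ and error $\eta$. There are constants $c,C>0$ and an integer $L_0$ with the following property. For every positive multiple $L$ of $L_0$, there is an admissible tower $\mathcal T[L]$ with $LI$ sources, $rD$ hubs, and $G$ times the gain of $\mathcal T$. For every integer $T\ge1$, it has delay $T'+T$ and error at most
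$$C\big(e^{-cT}+Te^{-cL}\big).$$

*Proof.* **Construction.** Let $L_0=v_0k\nu^{m+1}D$. Take $L$ disjoint copies of $\mathcal T$. Their sources are the sources of $\mathcal T[L]$. Let $V_1$ be the set of all their hubs. Add *layers* $V_2,\ldots,V_{m+1}$ with $|V_{i+1}|=r|V_i|$. All layer sizes are multiples of $v_0k\nu D$. Link $V_i$ to $V_{i+1}$ by Lemma 4, for $1\le i\le m$. Finally, add a set $H$ of $rD$ agents, each linked to all of $V_1\cup\cdots\cup V_m$. The hubs of $\mathcal T[L]$ are the agents of $H$.

Each new hub has $D'=|V_1|+\cdots+|V_m|=GLM/r$ inputs. So $\mathcal T[L]$ is admissible, and its gain is $rDD'/(LI)=G\cdot MD/I$.

Every agent of a layer has $D$ *backward* neighbors: its inputs if it is in $V_1$, and its neighbors in the preceding layer otherwise. An agent of $V_i$ with $i\le m$ also has $rD$ neighbors in $V_{i+1}$ and $rD$ in $H$. In a placement of $\mathcal T[L]$, its degree is at most $(1+\beta)(1+2r)D\le4D$. In particular, the copies of $\mathcal T$ are placed. An agent of $V_{m+1}$ has degree at most $(1+\beta)D$.

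**The event.** Let $E_t$ be the event that (a)–(c) hold for all $u\in\{t-T,\ldots,t-1\}$, and that (d) holds.

(a) The event of date $u$ occurs for all but at most $2\eta L$ copies of $\mathcal T$.

(b) In each layer, a share at most $\beta/2$ of the coins of date $u$ fail.

(c) In $V_1$, a share at least $p_1/2$ of the coins of date $u$ are at most $p_1$.

(d) For some $u_0$ with $t-T+1\le u_0\le t-m-2$, all coins of $H$ at dates $u_0,\ldots,u_0+m$ are at most $p_2$.

The events of different copies are independent, and every layer has at least $r^mL$ agents. By Hoeffding's inequality and a union bound, the probability that one of (a)–(c) is violated is at most $CTe^{-cL}$. For $T\ge2$, condition (d) is violated with probability at most
$$\big(1-p_2^{\,rD(m+1)}\big)^{\lfloor(T-2)/(m+1)\rfloor},$$
which is at most $Ce^{-cT}$. Enlarging $C$ covers $T=1$. The constants depend neither on $L$ nor on $T$.

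**The dynamics.** Suppose that $E_t$ occurs and that the sources are ready at dates $t-T-T',\ldots,t-1$. Let $t-T\le u\le t-1$. By (a), all but a share $2\eta$ of $V_1$ are fed at date $u$.

A fed agent of $V_1$ has a share at least $(1-2\beta)/(3+\beta)\ge1/4$ of active neighbors. By (c), and since $2\eta\le p_1/4$, at least $p_1|V_1|/4$ agents of $V_1$ are active at date $u+1$. An agent of $H$ has degree at most $4D'\le4m|V_1|$, so it then has a share at least $p_1/(16m)$ of active neighbors. By (d), all of $H$ is active at dates $u_0+1,\ldots,u_0+m+1$.

We next show that $V_i$ is full at date $u+1$ if both of the following hold at date $u$:

- either $i=1$, or $V_{i-1}$ is full;
- either $i=m+1$, or $V_{i+1}$ is full, or all of $H$ is active.

By the first condition, all but a share $\beta/4$ of $V_i$ have at most $2\beta D$ inactive backward neighbors. This uses (a) if $i=1$, and Lemma 4 otherwise. By the second condition, when $i\le m$, all but a share $\beta/4$ of $V_i$ have at most $2\beta rD$ inactive neighbors in one of the sets $V_{i+1}$ and $H$. Apply (R), with $\Gamma'$ consisting of the backward neighbors and, if $i\le m$, the neighbors in that set. Then all but a share $\beta/2$ of $V_i$ are ready. By (b), $V_i$ is full at date $u+1$.

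By induction on $i$, layer $V_i$ is full at dates $u_0+1+i,\ldots,u_0+m+2$. So all layers are full at date $u_0+m+2\le t$. They then remain full until date $t$, whatever the status of $H$. Hence the agents of $H$ are fed at date $t$. ∎

Starting from the star, apply Lemma 5 a total of $h-1$ times. Each time, choose $T$ and then $L$ so large that the error is at most $\eta$. From now on, $\mathcal T$ denotes the resulting tower, $I$ its number of sources and $T'$ its delay.

One more application gives a family of towers $\mathcal T[L]$, with constants $c,C,L_0$. Each has $LI$ sources and gain $G^h\ge12$. Their number of hubs, which we now denote by $M$, does not depend on $L$. It is a multiple of $k$, so $M\ge16$.

### B.4 The network

Let $N$ be a large multiple of $8MIL_0$, and put
$$n=\big\lceil N\log_2\big(2/f(1/16)\big)\big\rceil,\qquad W_j=2^{j+1}N/M .$$

A *module* contains disjoint sets $H_0,\ldots,H_n$ with $|H_j|=2^jN$. The set $H_0$ is a clique. For each $j<n$, the module contains $W_j$ copies of $\mathcal T[2^jN/I]$. Each of them has $H_j$ as its set of sources, their sets of hubs partition $H_{j+1}$, and their other members are new agents.

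Split $H_n$ into $8\cdot2^n$ groups of size $N/8$. Join each group completely to the clique of a new module, called a *child*. Start from one root module and repeat this indefinitely. Finally, give each agent of each module $K$ new subordinates, each of them the root of an infinite tree in which everyone has $K$ subordinates.

The graph is connected and has bounded degrees. The subordinates show that it has storage capacity $K$. Any spanning tree is a hierarchy with infinitely many complex stars, so it satisfies the Richness Assumption of GRV.

An agent of $H_j$ with $j\ge1$ has $D_j=G^h2^{j-1}N/M\ge3W_j$ inputs. Apart from its inputs and subordinates, it has $W_j$ neighbors if $j<n$. If $j=n$, it has $N$ such neighbors, and $N\le W_n$ for large $N$. Its degree is thus at most $\frac43D_j+K\le\frac43(1+\beta)D_j$. So all towers are placed, and by (R) *a fed agent of $H_j$ is ready*.

An agent of $H_0$ has degree at most $(N-1)+W_0+N/8+K$. Since $W_0\le N/8$, this is at most $\frac43(N-1)$ for large $N$. By (R), *if $H_0$ is full, then all its agents are ready*.

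### B.5 Survival

Use Lemma 5 with $T=N^2$. All towers of a module then have delay $T^*=T'+N^2$. Put $\tau=nT^*$.

Say that a module is *ignited* at date $t_0$ if its whole clique is active at that date. Say that it *succeeds* from date $t_0$ if:

- at each of the dates $t_0,\ldots,t_0+\tau-1$, at most $\beta N$ coins of $H_0$ fail;
- the event $E_t$ occurs for each of its towers and each $t$ with $t_0+T^*\le t\le t_0+\tau$.

Success depends only on the coins of the module at dates $t_0,\ldots,t_0+\tau-1$. The probability of not succeeding is at most
$$\tau e^{-\beta^2N}+\tau C\sum_{j<n}W_j\Big(e^{-cN^2}+N^2e^{-c2^jN/I}\Big).$$
Since $n=O(N)$ and $\tau=O(N^3)$, this tends to 0 as $N\to\infty$. Fix $N$ so large that it is at most 1/2.

Suppose that a module is ignited at $t_0$ and succeeds from $t_0$. Then $H_0$ is full, and hence ready, at dates $t_0,\ldots,t_0+\tau$. By induction on $j$, all of $H_j$ is ready at dates $t_0+jT^*,\ldots,t_0+\tau$. In particular, $H_n$ is ready at date $t_0+\tau$.

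Call a child an *offspring* of the module if three conditions hold:

- the module succeeds from $t_0$;
- no coin of the corresponding group of $H_n$ fails at date $t_0+\tau$;
- all coins of the child's clique at date $t_0+\tau+1$ are at most $f(1/16)$.

In that case the group is active at date $t_0+\tau+1$. It makes up at least 1/16 of the neighborhood of each agent of the child's clique. So the child is ignited at date $t_0+\tau+2$.

The three conditions concern different dates, so they are independent. The mean number of offspring is therefore at least
$$\frac12\cdot8\cdot2^n\cdot(1-\beta/4)^{N/8}f(1/16)^N\ge4\cdot2^n\big(f(1/16)/2\big)^N\ge4 .$$

Suppose that the root module is ignited at date 0, and define the offspring of a module of generation $g$ with $t_0=g(\tau+2)$. Different generations use coins of different dates. Different modules of one generation use coins of different agents. The descendants of the root thus form a Galton–Watson process with mean at least 4, which is infinite with positive probability. On that event the diffusion survives, whatever the initial statuses of the other agents.

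Finally, start from any single agent. Since $f>0$, with positive probability activity travels along a path to an agent of the root clique, then to all its other agents, and then to the whole clique. The Markov property concludes the proof. ∎

## C Proof of Theorem 3

We first work under the Abandonment Assumption. Put $c=8\gamma^2$ and $b=c/\delta$. We prove extinction under the weaker condition that $A(z)\le b^{-\gamma}$ for $\bar z\le1/2$. Let $g(0)=0$, $g=b^{-\gamma}$ on $(0,1/2]$, and $g=1-\delta$ on $(1/2,1]$. Then $g$ is nondecreasing and $A(z)\le g(\bar z)$.

Fix an agent $o$. For finite sets $X$ and $Y$, let $e(X,Y)$ be the number of pairs $(x,y)\in X\times Y$ with $x\sim y$. Let $d(X)=\sum_{x\in X}d(x)$, and let $\sigma(X)$ be the least size of a connected set containing $X\cup\{o\}$. Define the symmetric weights
$$w(X,Y)=b^{\,2e(X,Y)-d(X)-d(Y)}\;c^{-\sigma(X\cup Y)} .$$

The exponent of $b$ is never positive. A connected set of size $n$ containing $o$ is the range of a walk of length $2(n-1)$ from $o$, so there are at most $\gamma^{2n}$ such sets. Hence
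$$\sum_{X,Y}w(X,Y)\le\sum_{n\ge1}\gamma^{2n}4^nc^{-n}<\infty .$$
Let $(\hat X_t)$ be the Markov chain on finite sets that moves from $X$ to $Y$ with probability proportional to $w(X,Y)$. It is irreducible, and reversible with respect to a finite measure. It therefore visits $\varnothing$ almost surely.

Let $y$ have $j\ge1$ neighbors in $X$, and let $Y$ be a finite set not containing $y$. Adding $y$ raises $\sigma(X\cup Y)$ by at most 1, so
$$\frac{w(X,Y\cup\{y\})}{w(X,Y)}\ge\frac{b^{\,2j-d(y)}}{c}.$$
The right side is at least $1/\delta$ if $2j>d(y)$, and at least $b^{1-\gamma}$ in every case. So, given $\hat X_t=X$ and the next statuses of all other agents, $y$ belongs to $\hat X_{t+1}$ with probability at least $1/(1+\delta)\ge1-\delta$ if $2j>d(y)$. In every case this probability is at least $b^{1-\gamma}/2\ge b^{-\gamma}$. It is thus at least $g(s(y,X))$.

Start both processes from the same finite set. If $X_t\subseteq\hat X_t$, reveal the next statuses of the neighbors of $X_t$ one at a time. Since $g$ is nondecreasing, we can couple the two steps so that $X_{t+1}\subseteq\hat X_{t+1}$. The diffusion is then empty when $\hat X$ first visits $\varnothing$, and it stays empty afterwards.

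Under the Storage Assumption, apply Lemma 3 with the function equal to 0 at 0, to $2(\delta/64\gamma^2)^\gamma$ on $(0,1/2]$, and to 1 on $(1/2,1]$. Since $2(\delta/64\gamma^2)^\gamma\le(\delta/32\gamma^2)^\gamma$, the resulting rule falls under the first case, with $\delta/4$ in place of $\delta$. ∎
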